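# How many widths does a Gaussian network need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian radial and kernel networks; Model complexity; High-dimensional approximation; Lower bounds; Bargmann transform

## Abstract

The cost of limiting the number of different widths in Gaussian radial-basis-function networks is determined for large input dimension $d$. A fixed relative error in $\mathcal L^2(\mathbb R^d)$ is required, and no restrictions are placed on output weights, centers, or values of widths of the approximating networks. It is proven that approximation of mixtures of at most $d$ Gaussians, with widths from a fixed interval, by networks using only $K$ widths takes in the worst case $\exp(\Theta(d\log(2K)/K^2))$ units, for every $K$ up to a constant multiple of $\sqrt d$. Thus the number of widths necessary and sufficient for networks of polynomial size is of order $\sqrt d$. For one width, the exact exponent is found and shown to be independent of the weights and centers of the target. Every nonzero network with subexponentially many units of width $1/b$ needs $\exp(d(E(r)+o(1)))$ units of another width $1/a$, where $r=|\log(a/b)|$ and $E(r)=\cosh^2r\,\log\cosh r-\sinh^2r\,\log\sinh r$.

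## 1. Introduction

Gaussian units are used in two ways. In radial-basis-function (RBF) networks (Broomhead & Lowe, 1988), each unit may have its own width. In kernel models, such as support vector machines (Cortes & Vapnik, 1995), one width is shared by all units. Between them lie models combining several Gaussian kernels. All are universal approximators (Mhaskar, 1995; Park & Sandberg, 1991), so their approximation capabilities have to be compared in terms of numbers of units.

Schmitt (2002) obtained a gap of a factor 1.5 between fixed and variable widths for one input variable. Kůrková and Kainen (2014) proved that a nonzero network with one width never equals a network with another width, although it can be approximated by such networks arbitrarily well. They left open the rates of this approximation. Upper bounds for variable widths and smooth targets (Hangelbroek & Ron, 2010; Kainen, Kůrková, & Sanguineti, 2009) do not show what is lost when widths are shared.

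The closest quantitative results concern approximants with one width. Approximation of a flatter Gaussian by sharper ones is a quadrature problem for the Gaussian kernel (see Karvonen, Oates, & Girolami, 2021). Ma, Wu, and Yang (2024) found optimal orders of approximation by finite location mixtures on the line. In quantum optics, Cottier and Chabaud (2026) derived lower bounds for approximating a one-variable Gaussian by Gaussians of another width, and Reardon-Smith (2026) derived exponential lower bounds for representing products of Hermite functions as limits of such combinations. Exponential lower bounds for several quadrature problems with arbitrary weights were obtained by Vybíral (2020), Hinrichs, Krieg, Novak, and Vybíral (2021), and Krieg and Vybíral (2023). Their variant of the Schur product theorem is one of our tools.

Here we determine the trade-off between the number of widths and the number of units. We show that networks with $K$ freely chosen widths need, in the worst case,

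$$\exp\left(\Theta\left(\frac{d\log(2K)}{K^2}\right)\right)$$

units to approximate a small mixture of Gaussians whose widths lie in a fixed interval. In particular, polynomial size is attainable exactly when $K$ is at least of order $\sqrt d$.

For one width we obtain more: the exact exponent, and the limiting error, for *every* target of subexponential size whose widths come from a fixed finite set. To our knowledge, neither result was known. The main obstacle in both is that output weights are unbounded, so units with nearly equal parameters can cancel to high order and produce functions quite unlike Gaussians.

Section 2 fixes notation. Section 3 contains estimates for two widths. The trade-off is proven in Section 4 and the exact result for one width in Section 5. Section 6 summarizes the results and their limits.

## 2. Dictionaries and the Bargmann transform

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Hilbert space norms and inner products (linear in the first argument), $|\cdot|$ for the Euclidean norm, and $y\cdot z:=\sum_iy_iz_i$, without conjugation, for $y,z\in\mathbb C^d$. The Gaussian unit with *scale* $a>0$ (width $1/a$) and center $c\in\mathbb R^d$, normalized in $\mathcal L^2(\mathbb R^d)$, is

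$$\gamma_{a,c}(x):=(2a^2/\pi)^{d/4}e^{-a^2|x-c|^2}.$$

A *network* is a real linear combination of such units. We use the dictionary of fixed-width Gaussians and the larger dictionary of their modulations,

$$G_a:=\{\gamma_{a,c}\mid c\in\mathbb R^d\},\qquad \Gamma_a:=\{e^{i\omega\cdot x}\gamma_{a,c}(x)\mid c,\omega\in\mathbb R^d\}.$$

By $\operatorname{span}_nG_a$ and $\operatorname{span}_n\Gamma_a$ we denote the sets of real and complex combinations, resp., of at most $n$ elements. For two scales $a,b$ we set $r:=\log(a/b)$ and $t:=\tanh r$. Then

$$\langle\gamma_{a,c},\gamma_{b,c'}\rangle=(\cosh r)^{-d/2}\exp\Big(-\frac{a^2b^2}{a^2+b^2}|c-c'|^2\Big).\tag{1}$$

Up to scalar factors, the elements of $\Gamma_a$ are the functions

$$\phi_{a,y}(x):=(2a^2/\pi)^{d/4}\exp(-a^2|x|^2+2a\,y\cdot x-y\cdot y/2),\qquad y\in\mathbb C^d.$$

Completing the square gives

$$\int_{\mathbb R^d}\phi_{a,y}\,\phi_{b,y'}\,dx=(\cosh r)^{-d/2}\exp\Big(\frac t2\,y\cdot y+\frac{y\cdot y'}{\cosh r}-\frac t2\,y'\cdot y'\Big).\tag{2}$$

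The *Fock space* $\mathcal F_d$ consists of the entire functions on $\mathbb C^d$ with finite norm $\|F\|^2:=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz$. We recall the following facts (Bargmann, 1961).

- Monomials form an orthogonal basis, with $\|z^\alpha\|^2=\alpha!$.
- The functions $e_y(z):=e^{y\cdot z}$ satisfy $\langle F,e_y\rangle=F(\bar y)$.
- Multiplication by $z_i$ is adjoint to $\partial_i$, and $\|z_iF\|^2=\|F\|^2+\|\partial_iF\|^2$.
- The *Bargmann transform* $B_af(z):=\int f\phi_{a,z}\,dx$ is unitary from $\mathcal L^2(\mathbb R^d)$ onto $\mathcal F_d$.

Let $q(z):=z\cdot z$. By (2), $B_a\phi_{a,y}=e_y$ and $B_a\gamma_{b,0}=(\cosh r)^{-d/2}e^{tq/2}$. Define

$$D_k=D_k(d):=\frac{(d/2)_k}{k!},\qquad\text{where }(s)_k:=s(s+1)\cdots(s+k-1).$$

For $d\ge2$, the sequence $D_k$ is nondecreasing. Comparing coefficients in $\|e^{tq/2}\|^2=(1-t^2)^{-d/2}=\sum_kD_kt^{2k}$ gives $\|q^k\|=2^kk!\sqrt{D_k}$. The functions $h_{a,k}:=B_a^{-1}(q^k/\|q^k\|)$ are real and orthonormal. They are Laguerre functions, with the generating function

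$$\Phi_{a,\zeta}(x):=\sum_{k\ge0}\sqrt{D_k}\,\zeta^kh_{a,k}(x)=\frac{(2a^2/\pi)^{d/4}}{(1+\zeta)^{d/2}}\exp\Big(-a^2\frac{1-\zeta}{1+\zeta}|x|^2\Big),\quad|\zeta|<1.\tag{3}$$

Indeed, for $\zeta=t$ this says that $\gamma_{b,0}=(\cosh r)^{-d/2}\Phi_{a,t}$, and the general case follows by analytic continuation. We define the *tail* of this expansion of $\gamma_{b,0}$ as

$$\tau^\ell_{a,b}:=(\cosh r)^{-d/2}\sum_{k>\ell}\sqrt{D_k}\,t^kh_{a,k}.$$

The squared coefficients of the expansion form the distribution of a negative binomial random variable $X_{d,r}$, with

$$\mathbb E\,\zeta^{X_{d,r}}=\big(1+(1-\zeta)\sinh^2r\big)^{-d/2}.\tag{4}$$

So

$$\|\tau^\ell_{a,b}\|^2=\Pr(X_{d,r}>\ell),\qquad\|\gamma_{b,0}-\tau^\ell_{a,b}\|^2=\Pr(X_{d,r}\le\ell).\tag{5}$$

## 3. Almost orthogonal Gaussian networks

In this section, we compare two widths. The first theorem shows that small networks with different widths are almost orthogonal, however large their output weights are.

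**Theorem 3.1.** *For all $g\in\operatorname{span}_n\Gamma_a$ and $f\in\operatorname{span}_m\Gamma_b$,*

$$|\langle g,f\rangle|\le\sqrt{mn}\,\Big(\frac{2ab}{a^2+b^2}\Big)^{d/2}\|g\|\,\|f\|.$$

This has the form of the uncertainty principle for two orthonormal bases (Elad & Bruckstein, 2002), although each of our dictionaries contains arbitrarily close elements. We derive it from a lemma whose proof adapts the technique of Vybíral (2020) and Hinrichs et al. (2021).

**Lemma 3.1.** *Let $F=\sum_{j=1}^nw_je_{y_j}\in\mathcal F_d$ and let $U$ be a unitary $d\times d$ matrix. Then $\big|\sum_jw_je^{y_j\cdot Uy_j/2}\big|\le\sqrt n\,\|F\|$.*

**Proof.** Put $u_j:=e_{y_j/\sqrt2}$, $v_j:=e_{\overline{Uy_j}/\sqrt2}$, and $A:=\sum_jw_j\langle\cdot,v_j\rangle u_j$. The sum in the statement is the trace of $A$. As $U$ is unitary, $\langle u_i,u_j\rangle=\langle v_j,v_i\rangle=e^{y_i\cdot\bar y_j/2}$. Hence the Hilbert–Schmidt norm of $A$ satisfies

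$$\|A\|_{HS}^2=\sum_{i,j}w_i\bar w_je^{y_i\cdot\bar y_j}=\|F\|^2.$$

Since $A$ has rank at most $n$, $|\operatorname{tr}A|\le\sqrt n\,\|A\|_{HS}$. □

**Proof of Theorem 3.1.** Write $g=\sum_jw_j\phi_{a,y_j}$ and $\bar f=\sum_lw'_l\phi_{b,y'_l}$. The function $\sum_{j,l}w_jw'_le_{(y_j,y'_l)}\in\mathcal F_{2d}$ has $mn$ terms and norm $\|g\|\|f\|$. Apply Lemma 3.1 to it with the orthogonal matrix

$$U=\begin{pmatrix}tI&(\cosh r)^{-1}I\\(\cosh r)^{-1}I&-tI\end{pmatrix}.$$

By (2), the sum estimated there equals $(\cosh r)^{d/2}\langle g,f\rangle$. Finally, $1/\cosh r=2ab/(a^2+b^2)$. □

The next two lemmas show that about $D_\ell$ units of scale $a$ reproduce the expansion of $\gamma_{b,0}$ up to the index $\ell$, while substantially fewer units capture almost nothing beyond it.

**Lemma 3.2.** *Let $d\ge2$ and $g\in\operatorname{span}_n\Gamma_a$. Then $|\langle g,\tau^\ell_{a,b}\rangle|\le\sqrt{n/D_\ell}\,\|g\|$ for all $b$ and $\ell$.*

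**Proof.** Let $B_ag=\sum_jw_je_{y_j}$. As $\langle e_y,q^k\rangle=q(y)^k$, we have

$$\sum_jw_je^{\zeta q(y_j)/2}=\sum_k\sqrt{D_k}\,\langle g,h_{a,k}\rangle\,\zeta^k.$$

For $|\zeta|=1$, Lemma 3.1 with $U=\zeta I$ bounds the left side by $\sqrt n\|g\|$. By Parseval's identity on the circle, $\sum_kD_k|\langle g,h_{a,k}\rangle|^2\le n\|g\|^2$. So the projection of $g$ onto the closed span of $\{h_{a,k}\mid k>\ell\}$ has norm at most $\sqrt{n/D_\ell}\,\|g\|$. The tail lies in the unit ball of this subspace. □

**Lemma 3.3.** *Let $d\ge2$ and $0<\eta\le1$. There exists $g\in\operatorname{span}_nG_a$ with $n\le2(2\ell+1)^2D_\ell/\eta^2$ such that $\|\gamma_{b,0}-\tau^\ell_{a,b}-g\|\le\eta$.*

**Proof.** For $\theta$ uniformly distributed on the unit sphere of $\mathbb R^d$, a classical identity (see Reznick, 1992) states that

$$\mathbb E(\theta\cdot z)^{2k}=\frac{(1/2)_k}{(d/2)_k}\,q(z)^k.$$

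Also $\|(\theta\cdot z)^{2k}\|^2=(2k)!=4^kk!(1/2)_k$. So $q^k/\|q^k\|$ is the mean of a multiple of $(\theta\cdot z)^{2k}$ whose squared norm is $(d/2)_k/(1/2)_k\le(2k+1)D_k$. Different degrees are orthogonal. Thus $B_a(\gamma_{b,0}-\tau^\ell_{a,b})=\mathbb E\,P(\theta\cdot z)$ for a real polynomial $P$ of degree at most $2\ell$ with $\|P(\theta\cdot z)\|^2\le(2\ell+1)D_\ell$.

Average over $\lfloor(2\ell+1)D_\ell/\eta^2\rfloor+1$ independent directions. The mean squared error is less than $\eta^2$, so some choice of directions gives an error less than $\eta$. Finally, $P(\theta\cdot z)$ is the limit in $\mathcal F_d$ of $P((e^{s\theta\cdot z}-1)/s)$ as $s\to0$. The latter is a real combination of the $2\ell+1$ functions $e_{js\theta}$, $0\le j\le2\ell$, which are real multiples of transforms of elements of $G_a$. □

The sampling step is Maurey's argument (see Barron, 1993). The last step is the usual replacement of derivatives by differences (cf. Marshall & Anand, 2023; Mhaskar, 1995).

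## 4. Networks with limited numbers of widths

In this section, we prove the trade-off between widths and units. By a *mixture* we mean a network with positive output weights. Fix $R>0$ and $\varepsilon\in(0,1)$. Let $N(d,K)$ be the least $n$ with the following property: for every mixture $f$ on $\mathbb R^d$ having at most $d$ units, with scales in $[1,e^R]$, there is a network $g$ with at most $n$ units and at most $K$ different scales such that $\|f-g\|\le\varepsilon\|f\|$. The scales of $g$ may be any positive numbers and may depend on $f$. Its centers and real output weights are arbitrary.

**Theorem 4.1.** *There is $C\ge1$, depending only on $R$ and $\varepsilon$, such that for all $d\ge2$ and $K\ge1$ the following hold:*

(i) *if $K\le\sqrt d/C$, then $\displaystyle\log N(d,K)\ge\frac1C\,\frac{d\log(2K)}{K^2}$;*

(ii) *if $K\le\sqrt d$, then $\displaystyle\log N(d,K)\le C\,\frac{d\log(2K)}{K^2}$.*

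The lower bound cannot be obtained by applying Lemma 3.2 to each width separately, because the parts of $g$ with different widths may be much larger than $g$ itself. Instead, we test each width on its own block of coordinates. The next lemma shows that this eliminates all cancellation between widths.

**Lemma 4.1.** *Let $I_0,\dots,I_K$ partition the coordinates, and let $u=u_0\otimes\dots\otimes u_K$, where $u_j\in\mathcal L^2(\mathbb R^{I_j})$ is real and $\|u_j\|\le1$. Let $D>0$. Suppose that for all $j\ge1$ and all $\nu$, every network $v$ on $\mathbb R^{I_j}$ with $\nu$ units of scale $a_j$ satisfies $|\langle v,u_j\rangle|\le\sqrt{\nu/D}\,\|v\|$. Then every network $g$ on $\mathbb R^d$ with $n$ units and scales among $a_1,\dots,a_K$ satisfies $|\langle g,u\rangle|\le\sqrt{n/D}\,\|g\|$.*

**Proof.** Each unit is a tensor product of units on the blocks. Let $g$ have $n_j$ units of scale $a_j$, and let $V_j$ be the span of their factors on the block $I_j$. Let $P_j$ act as the orthogonal projection onto $V_j$ in the variables $I_j$ and as the identity in the other variables. By hypothesis, $\|P_ju\|^2\le n_j/D$.

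The projections $P_j$ commute. Hence $P:=I-\prod_j(I-P_j)$ is an orthogonal projection with $P\le\sum_jP_j$. Every unit of $g$ is fixed by some $P_j$, so $Pg=g$. Therefore

$$|\langle g,u\rangle|^2\le\|g\|^2\|Pu\|^2\le\|g\|^2\sum_j\|P_ju\|^2\le\|g\|^2\,n/D.\qquad\square$$

Blocks of equal size would lose a factor $K$ in the exponent. We avoid this loss by giving large blocks only to the few scales that are close to the scale being tested.

**Proof of Theorem 4.1(i).** Put $\Lambda:=d/K^2$. By the choice of $C$, we may assume that $\Lambda$ exceeds any given constant depending on $R$ and $\varepsilon$. Set $\eta:=\sqrt{1-\varepsilon^2}/3$, fix an integer $L\ge\max(R,7/\eta^2)$, and let

$$m:=LK,\quad\delta:=R/m,\quad b_i:=e^{i\delta}\ \ (1\le i\le m),\quad\kappa:=\frac{R^2}{72L^2},\quad\ell:=\lfloor\kappa\Lambda\rfloor.$$

Then $m\le d$, $K\delta\le1$, and $\kappa\le1/72$. As $\sum_jj^{-3/2}<3$, there are disjoint blocks $I_1,\dots,I_K$ of sizes $d_j:=\lfloor d/(3j^{3/2})\rfloor$. Let $I_0$ contain the remaining coordinates. For $\Lambda\ge12$,

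$$d_j\ge\frac d{6j^{3/2}}\ge\frac{\Lambda\sqrt K}6\ge2.\tag{6}$$

*Step 1: the target.* For $\mathbf a=(a_1,\dots,a_K)\in(0,\infty)^K$, define on the blocks $I_0,\dots,I_K$

$$u_{i,\mathbf a}:=\gamma_{b_i,0}\otimes\tau^\ell_{a_1,b_i}\otimes\dots\otimes\tau^\ell_{a_K,b_i}.$$

The map $a\mapsto\tau^\ell_{a,b}$ is continuous into $\mathcal L^2$, and by (4) and (5) it tends to $\gamma_{b,0}$ as $a\to0$ or $a\to\infty$. So the set $S$ of all functions $\gamma_{b_i,0}$ and $\gamma_{b_i,0}-u_{i,\mathbf a}$ is relatively compact in $\mathcal L^2(\mathbb R^d)$.

Inner products of translates of two functions tend to zero as the translations separate, uniformly on relatively compact sets. Thus we can choose $c_1,\dots,c_m$ such that

$$|\langle v(\cdot-c_i),v'(\cdot-c_l)\rangle|\le m^{-2}\qquad\text{for all }v,v'\in S,\ i\ne l.\tag{7}$$

Let $f:=\sum_{i=1}^m\gamma_{b_i,c_i}$. As the units are positive, $\|f\|^2\ge m$. Now let $g$ be any network with $n$ units and scales among $a_1,\dots,a_K$ such that $\|f-g\|\le\varepsilon\|f\|$.

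*Step 2: most scales of $f$ are far from those of $g$.* Call $i$ *crowded* if for some $j\ge1$ the open interval with center $\log b_i$ and radius $j\delta$ contains at least $j$ of the numbers $\log a_1,\dots,\log a_K$. Choose one such interval for each crowded $i$.

By the Vitali covering lemma, there is a disjoint subfamily whose threefold enlargements cover all these intervals. By disjointness, the values $j$ in the subfamily sum to at most $K$. An enlarged interval contains at most $6j$ of the points $\log b_i$. So at most $6K$ indices are crowded.

*Step 3: test functions.* Let $i$ be not crowded. Let $\mathbf a$ list the scales of $g$ in the order of increasing $r_j:=|\log(a_j/b_i)|$; this order depends on $i$. Then $r_j\ge j\delta$. Using (4) with $\zeta=1/2$, Markov's inequality, the bound $\log(1+s/2)\ge s/3$ on $[0,1]$, and (6), we get

$$\Pr(X_{d_j,r_j}\le\ell)\le2^\ell\big(1+j^2\delta^2/2\big)^{-d_j/2}\le2^\ell e^{-2\kappa\Lambda\sqrt j}\le e^{-\kappa\Lambda\sqrt j}.$$

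Put $u^{(i)}:=u_{i,\mathbf a}(\cdot-c_i)$. Each tail is an orthogonal projection of the corresponding Gaussian factor. So for large $\Lambda$,

$$\|\gamma_{b_i,c_i}-u^{(i)}\|^2=1-\prod_{j=1}^K\Pr(X_{d_j,r_j}>\ell)\le\sum_{j=1}^\infty e^{-\kappa\Lambda\sqrt j}\le\eta^2.\tag{8}$$

By (6), $D_\ell(d_j)\ge(d_j/(2\ell))^\ell\ge(36K)^{\ell/2}=:D$ for all $j$. Lemmas 3.2 and 4.1, applied to $g(\cdot+c_i)$, give

$$|\langle g,u^{(i)}\rangle|\le\sqrt{n/D}\,\|g\|.\tag{9}$$

*Step 4: counting units.* Let $u$ be the sum of the $u^{(i)}$ over the indices that are not crowded. By (7), (8), and Step 2,

$$\|f-u\|^2\le6K+m\eta^2+1\le2\eta^2m\le2\eta^2\|f\|^2.$$

The inequality $\|f-g\|\le\varepsilon\|f\|$ implies $g\ne0$ and $\langle g,f\rangle\ge\sqrt{1-\varepsilon^2}\,\|f\|\|g\|$. Hence by (9),

$$3\eta\|f\|\|g\|\le\langle g,f-u\rangle+\langle g,u\rangle\le\big(\sqrt2\,\eta+\sqrt{mn/D}\big)\|f\|\|g\|.$$

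So $n\ge\eta^2(36K)^{\ell/2}/(LK)$. For large $\Lambda$, this is at least $(36K)^{\ell/4}\ge\exp(\kappa\Lambda\log(2K)/8)$. □

For the upper bound, the errors made on individual units must not accumulate. We control their sum by a pointwise estimate.

**Lemma 4.2.** *Let $\rho>0$, $|\log(a/b)|\le\rho$, $\vartheta:=(1+\tanh^2\rho)/2$, and $b_\pm:=be^{\pm3\rho}$. Then at every point of $\mathbb R^d$,*

$$|\tau^\ell_{a,b}|\le\frac{\vartheta^\ell}{1-\vartheta}\,e^{6d\rho^2}\,(\gamma_{b_+,0}+\gamma_{b_-,0}).$$

**Proof.** We have $|t|\le\tanh\rho=\vartheta\tanh2\rho$. So Cauchy's estimates for the series (3) give

$$|\tau^\ell_{a,b}(x)|\le\frac{\vartheta^\ell}{1-\vartheta}\max_{|\zeta|=\tanh2\rho}|\Phi_{a,\zeta}(x)|.$$

On this circle, the real part of $(1-\zeta)/(1+\zeta)$ lies in $[e^{-4\rho},e^{4\rho}]$. Thus $|\Phi_{a,\zeta}|$ is a multiple of $\gamma_{b',0}$ for some $b'\in[b_-,b_+]$. The factor is $\|\Phi_{a,\zeta}\|=(\cosh2\rho)^{d/2}\le e^{d\rho^2}$. Write $b'^2=pb_+^2+(1-p)b_-^2$ with $p\in[0,1]$. Then

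$$\gamma_{b',0}=\bigg(\frac{pb_+^2+(1-p)b_-^2}{b_+^{2p}\,b_-^{2(1-p)}}\bigg)^{d/4}\gamma_{b_+,0}^{\,p}\,\gamma_{b_-,0}^{\,1-p}\le e^{9d\rho^2/2}(\gamma_{b_+,0}+\gamma_{b_-,0}).$$

Here we used Hoeffding's lemma, $\mathbb Ee^{Y-\mathbb EY}\le e^{s^2/8}$ for $Y$ ranging in an interval of length $s$, with $Y\in\{\log b_\pm^2\}$ and $s=12\rho$. □

**Proof of Theorem 4.1(ii).** Put $\Lambda:=d/K^2\ge1$ and $\rho:=R/(2K)$. We use the scales $e^{(2j-1)\rho}$, $1\le j\le K$. Let $f=\sum_{i=1}^mw_i\gamma_{b_i,c_i}$ with $w_i>0$ and $m\le d$. For each $i$, choose one of these scales, $a(i)$, with $|\log(a(i)/b_i)|\le\rho$. By positivity,

$$\Big(\sum_iw_i\Big)^2\le m\sum_iw_i^2\le m\|f\|^2.\tag{10}$$

Let $f_\pm$ arise from $f$ by multiplying all scales by $e^{\pm3\rho}$. By (1), this replaces each inner product $\langle\gamma_{b_i,c_i},\gamma_{b_l,c_l}\rangle\in(0,1]$ by at most its power with exponent $\theta:=e^{-6\rho}$. Hölder's inequality and (10) give

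$$\|f_\pm\|^2\le\|f\|^{2\theta}\Big(\sum_iw_i\Big)^{2(1-\theta)}\le m^{6\rho}\|f\|^2\le e^{3R\Lambda}\|f\|^2,$$

because $\log m\le\sqrt d\le d/K$. Hence by Lemma 4.2,

$$\Big\|\sum_iw_i\,\tau^\ell_{a(i),b_i}(\cdot-c_i)\Big\|\le\frac{2\vartheta^\ell}{1-\vartheta}\,e^{3(R^2+R)\Lambda/2}\,\|f\|.$$

As $\vartheta\le(1+\tanh^2(R/2))/2<1$, the right side is at most $\varepsilon\|f\|/2$ for $\ell:=\lceil C_1\Lambda\rceil$, with a suitable $C_1=C_1(R,\varepsilon)\ge1$.

Apply Lemma 3.3 to each unit of $f$ with $\eta=\varepsilon/(2\sqrt m)$. By (10), this adds an error of at most $\varepsilon\|f\|/2$. The resulting network has at most $8d^2(2\ell+1)^2D_\ell/\varepsilon^2$ units, where

$$D_\ell\le\binom{d+\ell}\ell\le\big(e(1+d/\ell)\big)^\ell\le(2eK^2)^\ell.$$

Since $\log(2K)/K^2$ decreases for $K\ge1$, we have $\Lambda\log(2K)\ge\log(2\sqrt d)$. So the remaining factors are absorbed into $\exp(C\Lambda\log(2K))$. □

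**Corollary 4.1.** *$N(d,K(d))$ is bounded by a polynomial in $d$ if and only if $\liminf_{d\to\infty}K(d)/\sqrt d>0$.*

**Proof.** Sufficiency follows from (ii) and monotonicity in $K$. If the lower limit is zero, then $\Lambda=d/K^2\to\infty$ along a subsequence. As $\log d\le(2+2\log\Lambda)\log(2K)$, part (i) gives $\log N/\log d\to\infty$ along it. □

The hard target in Theorem 4.1 has only $O(K)$ units, and all its output weights equal one. The upper bound uses a geometric progression of widths chosen in advance. So in the worst case, adapting the $K$ widths to the target can improve only the constant in the exponent.

## 5. Exact rates for Gaussian kernel networks

In this section, we consider approximants with one width and targets with arbitrary real weights. For $\rho>0$, let

$$E(\rho):=\cosh^2\rho\,\log\cosh\rho-\sinh^2\rho\,\log\sinh\rho.$$

As $E'(\rho)=\sinh2\rho\,\log\coth\rho>0$, this function increases continuously from $0$ to $\infty$.

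**Theorem 5.1.** *Fix $a>0$, distinct scales $b_1,\dots,b_s$, and $\rho>0$ different from all $r_i:=|\log(a/b_i)|$. For each $d$, let $f_d=\sum_{i=1}^sf_{d,i}$ be a network on $\mathbb R^d$ with $\|f_d\|=1$, where $f_{d,i}\in\operatorname{span}_{m_d}G_{b_i}$ and $\log m_d=o(d)$. If $d^{-1}\log n_d\to E(\rho)$, then*

$$\inf_{g\in\operatorname{span}_{n_d}G_a}\|f_d-g\|^2=\sum_{i:\ r_i>\rho}\|f_{d,i}\|^2+o(1).$$

Here cancellation may occur in the target, so we cannot approximate its units one at a time. We first show that it can be re-expanded in modulated Gaussians with moderate coefficients. Let $\|f\|_{\Gamma_b}$ denote the *variation* of $f$ with respect to $\Gamma_b$, that is, the least $V$ such that $f$ lies in $V$ times the closed absolutely convex hull of $\Gamma_b$.

**Theorem 5.2.** *For every $f\in\operatorname{span}_m\Gamma_b$ and every integer $k\ge3$,*

$$\|f\|_{\Gamma_b}\le m^{k/2}(ek)^{d/(2k-4)}\|f\|.$$

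*In particular, if $\log m=o(d)$, then $\|f\|_{\Gamma_b}\le e^{o(d)}\|f\|$.*

**Proof.** Let $F:=B_bf=\sum_{j=1}^mw_je_{y_j}$ with $\|F\|=1$. For $H\in\mathcal F_d$ put

$$\|H\|_*:=\sup_{\gamma\in\Gamma_b}|\langle B_b\gamma,H\rangle|=\sup_z|H(z)|e^{-|z|^2/2}.$$

By the Hahn–Banach theorem, it suffices to prove $|\langle F,H\rangle|\le m^{k/2}(ek)^{d/(2k-4)}\|H\|_*$. Both sides are continuous in $H$, so let $H$ be a nonzero polynomial.

*Step 1: a multilinear form.* The map $Je_y:=(e_{y/\sqrt k})^{\otimes k}$ preserves inner products, so it extends to an isometry $J:\mathcal F_d\to\mathcal F_d^{\otimes k}$. Its adjoint sends $p_1\otimes\dots\otimes p_k$ to $\prod_jp_j(z/\sqrt k)$. Let $\lambda>0$ be the norm of the bounded symmetric $k$-linear form

$$T(p_1,\dots,p_k):=\langle p_1\otimes\dots\otimes p_k,JH\rangle=\Big\langle\prod_jp_j(\cdot/\sqrt k),H\Big\rangle.$$

The unit vector $JF$ lies in the $k$th tensor power of a space of dimension at most $m$. Expanding it in an orthonormal product basis gives $|\langle F,H\rangle|=|\langle JF,JH\rangle|\le m^{k/2}\lambda$. It remains to bound $\lambda$.

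The norm of a symmetric multilinear form on a Hilbert space equals its supremum over equal unit arguments (Banach, 1938). The form $T$ depends only on Taylor coefficients of order at most $\deg H$. Hence $\lambda=T(p,\dots,p)$ for a polynomial $p$ with $\|p\|=1$.

The operators $W_yF(z):=e^{y\cdot z-|y|^2/2}F(z-\bar y)$ are unitary and preserve $\|\cdot\|_*$. They satisfy $\partial_iW_y=W_y(\partial_i+y_i)$ and $J^*W_y^{\otimes k}=W_{\sqrt k\,y}J^*$. Replace $p$ by $W_yp$ and $H$ by $W_{\sqrt k\,y}H$, where $y_i:=-\langle\partial_ip,p\rangle$. This preserves $\lambda$, $\|H\|_*$, and the maximality of $p$. Now $p$ is a polynomial times an exponential, and all $\partial_ip$ and $z_ip$ are orthogonal to $p$.

*Step 2: the maximizer has small derivatives.* For $u\perp p$ and $\zeta\in\mathbb C$,

$$|T(p+\zeta u,\dots,p+\zeta u)|\le\lambda(1+|\zeta|^2\|u\|^2)^{k/2}.$$

Comparing terms of first order gives $T(u,p,\dots,p)=0$, so $T(v,p,\dots,p)=\lambda\langle v,p\rangle$ for all $v$. Comparing terms of second order gives $|T(u,u,p,\dots,p)|\le\lambda\|u\|^2/(k-1)$. By polarization,

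$$|T(u,v,p,\dots,p)|\le\frac\lambda{k-1}\|u\|\|v\|\qquad\text{for }u,v\perp p.$$

As $T$ depends only on the product of its arguments,

$$\lambda\|\partial_ip\|^2=T(z_i\partial_ip,p,\dots,p)=T(\partial_ip,z_ip,p,\dots,p)\le\frac\lambda{k-1}\|\partial_ip\|\sqrt{1+\|\partial_ip\|^2}.$$

Thus $\|\partial_ip\|^2\le1/(k(k-2))$, and so $\nu:=k\sum_i\|\partial_ip\|^2\le d/(k-2)$.

*Step 3: three circles.* Write $p_\zeta(z):=p(\zeta z)$. The entire function $\varphi(\zeta):=T(p_\zeta,\dots,p_\zeta)$ satisfies $\varphi(1)=\lambda$, $\varphi'(1)=\nu\lambda$, and $|\varphi|\le\lambda$ on the unit circle. By Hadamard's three-circles theorem, $\Psi(s):=\log\max_{|\zeta|=e^s}|\varphi(\zeta)|$ is convex. It majorizes $\log|\varphi(e^s)|=\log\lambda+\nu s+O(s^2)$, with equality at $s=0$. Therefore $\Psi(s)\ge\log\lambda+\nu s$ for all real $s$.

On the other hand, for $|\zeta|<1$,

$$|\varphi(\zeta)|=|\langle J^*p^{\otimes k},H_{\bar\zeta}\rangle|\le\|H_{\bar\zeta}\|\le(1-|\zeta|^2)^{-d/2}\|H\|_*.$$

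Taking $|\zeta|=k^{-1/2}$, we obtain

$$\lambda\le k^{\nu/2}(1-1/k)^{-d/2}\|H\|_*\le(ek)^{d/(2k-4)}\|H\|_*.$$

The last assertion of the theorem follows by letting $k$ tend to infinity sufficiently slowly. □

We also need a Bernstein-type inequality of Erdélyi (2006): there is an absolute constant $C_0$ such that $\|f'\|\le C_0b\sqrt m\,\|f\|$ for every $f\in\operatorname{span}_mG_b$ on $\mathbb R$. Applied on lines parallel to the axes, it gives on $\mathbb R^d$

$$\|\nabla f\|\le C_0b\sqrt{md}\,\|f\|.\tag{11}$$

**Lemma 5.1.** *Fix $a,b,\rho>0$. Let $f\in\operatorname{span}_mG_b$ with $\|f\|=1$, where $\log m=o(d)$, and let $d^{-1}\log n\to E(\rho)$. As $d\to\infty$, the following hold:*

(i) *if $|r|>\rho$, then $|\langle g,f\rangle|\le o(1)\|g\|$ uniformly over $g\in\operatorname{span}_nG_a$;*

(ii) *if $|r|<\rho$, then the distance of $f$ from $\operatorname{span}_nG_a$ tends to zero.*

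**Proof.** Let $V:=\|f\|_{\Gamma_b}\ge1$. By Theorem 5.2, $V=e^{o(d)}$. Choose $\rho'$ strictly between $|r|$ and $\rho$, and set $\ell:=\lfloor\frac d2\sinh^2\rho'\rfloor$. By Stirling's formula, $D_\ell=e^{d(E(\rho')+o(1))}$.

By (4), $X_{d,r}$ is a sum of $d$ independent copies of $X_{1,r}$, which has mean $\frac12\sinh^2r$ and a moment generating function finite near zero. By Chernoff's bound, $\Pr(X_{d,r}\le\ell)$ in case (i), and $\Pr(X_{d,r}>\ell)$ in case (ii), is exponentially small in $d$.

(i) By (5) and Lemma 3.2, there is $\kappa>0$ such that for large $d$ and all $g\in\operatorname{span}_n\Gamma_a$,

$$|\langle g,\gamma_{b,0}\rangle|\le\Big(\Pr(X_{d,r}\le\ell)^{1/2}+\sqrt{n/D_\ell}\Big)\|g\|\le e^{-\kappa d}\|g\|.$$

The set $\operatorname{span}_n\Gamma_a$ is invariant under translations and modulations, so the same bound holds with any element of $\Gamma_b$ in place of $\gamma_{b,0}$. Hence $|\langle g,f\rangle|\le Ve^{-\kappa d}\|g\|$.

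(ii) By Maurey's argument, $f$ is within $2/d$ of a sum $\sum_lw_l\psi_l$ of $\lceil d^2V^2\rceil$ terms, where $\psi_l=e^{i\omega_l\cdot x}\gamma_{b,c_l}$ and $\sum_l|w_l|\le V$.

We first remove high frequencies. Put $\Omega:=d^2(\sqrt m+V)$ and $\chi(\xi):=\max(0,1-|\xi|/\Omega)$. Let $Q$ be the Fourier multiplier with symbol $\chi$, which is a contraction. As $\chi$ is $1/\Omega$-Lipschitz, Plancherel's theorem and (11) give

$$\|Qf-f\|\le C_0b\sqrt{md}/\Omega,\qquad\|Q\psi_l-\chi(\omega_l)\psi_l\|\le\|\nabla\gamma_{b,0}\|/\Omega=b\sqrt d/\Omega.$$

So $\|f-\sum_lw_l\chi(\omega_l)\psi_l\|=o(1)$, and only terms with $|\omega_l|\le\Omega$ remain. There are $e^{o(d)}$ terms and $E(\rho')<E(\rho)$. It therefore suffices to approximate each remaining $\psi_l$ within $O(1/(dV))$ by a complex combination of $e^{d(E(\rho')+o(1))}$ elements of $G_a$, and then to take the real part of the resulting sum.

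After a translation and a rotation, $\psi_l$ is a unimodular multiple of $\psi\otimes\gamma_{b,0}$ on $\mathbb R\times\mathbb R^{d-1}$, where $\psi(x_1):=e^{i|\omega_l|x_1}\gamma_{b,0}(x_1)$. By Lemma 3.3 and the tail estimate in dimension $d-1$, the second factor can be approximated within $O(1/(dV))$ by $e^{d(E(\rho')+o(1))}$ units.

For the first factor, write $B_a\psi=\sum_k\beta_kz^k/\sqrt{k!}$. Integration by parts gives $(B_a\psi)'=B_a(ax_1\psi+\psi'/(2a))$, so $\sum_kk|\beta_k|^2=O(\Omega^2)$. Thus a Taylor polynomial of degree $O(d^2V^2\Omega^2)=e^{o(d)}$ is within $1/(dV)$ of $B_a\psi$. As in Lemma 3.3, this polynomial is a limit of combinations of $e^{o(d)}$ functions $e_y$ with real $y$. The tensor product of the two approximants has the required size and accuracy. □

**Proof of Theorem 5.1.** By Theorem 3.1, $|\langle f_{d,i},f_{d,j}\rangle|\le o(1)\|f_{d,i}\|\|f_{d,j}\|$ for $i\ne j$. Hence $\sum_i\|f_{d,i}\|^2=1+o(1)$. Write $f_d=f'+f''$, where $f''$ collects the parts with $r_i>\rho$.

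In the infimum we may assume $\|g\|\le2$, since otherwise the zero function does better. By Lemma 5.1(i), uniformly over such $g$,

$$\|f_d-g\|^2=\|f'-g\|^2+\sum_{i:\ r_i>\rho}\|f_{d,i}\|^2+o(1).$$

By Lemma 5.1(ii), applied with $\lfloor n_d/s\rfloor$ units to each nonzero part of $f'$, the first term can be made $o(1)$. □

Theorem 5.1 shows that kernel networks with $e^{dE(\rho)}$ units act on small RBF networks as an ideal filter. They reproduce the parts whose widths are within a factor $e^\rho$ of their own and miss the other parts entirely. The case $s=1$, with $\rho$ tending to $r_1$ from either side, gives the following.

**Corollary 5.1.** *Let $a\ne b$, $\varepsilon\in(0,1)$, and $0\ne f_d\in\operatorname{span}_{m_d}G_b$ with $\log m_d=o(d)$. The least number of units from $G_a$ needed to approximate $f_d$ within $\varepsilon\|f_d\|$ is*

$$\exp\big(d\,(E(|\log(a/b)|)+o(1))\big).$$

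So sharpening and flattening have the same exponent, which does not depend on the accuracy, the weights, or the centers. For example, when the width is wrong by a factor of two in either direction, the number of units is $(1.666\ldots+o(1))^d$. For comparison, sampling the convolution representation of a flatter Gaussian by Maurey's argument gives the bound $O(2^d)$.

## 6. Conclusion

We have determined how much is lost in high dimension when Gaussian units share widths. With $K$ widths, the logarithm of the number of units needed to approximate small Gaussian mixtures has the order $d\log(2K)/K^2$, so the order of $\sqrt d$ widths is necessary and sufficient for polynomial size. With one width, the exponent is the explicit function $E$ of the logarithm of the ratio of widths, for every target of subexponential size. In the regime of fixed accuracy and growing dimension, this answers the question on rates raised by Kůrková and Kainen (2014).

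The results also apply to mean squared errors under a Gaussian input distribution $\mathcal N(0,\sigma^2I)$ with fixed $\sigma$. Multiplication by the square root of its density turns a unit of scale $a$ into a positive multiple of a unit of scale $(a^2+1/(4\sigma^2))^{1/2}$, so only the scales in the formulas change.

We have not treated the supremum norm, and for $K\ge2$ the constants in the two bounds of Theorem 4.1 do not coincide. We conjecture that for each fixed $K$, $d^{-1}\log N(d,K)$ tends to $E(R/(2K))$.

## References

Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Mathematica*, *7*, 36–44.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. Part I. *Communications on Pure and Applied Mathematics*, *14*, 187–214.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, *39*, 930–945.

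Broomhead, D. S., & Lowe, D. (1988). Multivariable functional interpolation and adaptive networks. *Complex Systems*, *2*, 321–355.

Cortes, C., & Vapnik, V. (1995). Support-vector networks. *Machine Learning*, *20*, 273–297.

Cottier, F., & Chabaud, U. (2026). Lower bounds on coherent state rank. arXiv:2604.00766.

Elad, M., & Bruckstein, A. M. (2002). A generalized uncertainty principle and sparse representation in pairs of bases. *IEEE Transactions on Information Theory*, *48*, 2558–2567.

Erdélyi, T. (2006). Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bulletin of the London Mathematical Society*, *38*, 124–138.

Hangelbroek, T., & Ron, A. (2010). Nonlinear approximation using Gaussian kernels. *Journal of Functional Analysis*, *259*, 203–219.

Hinrichs, A., Krieg, D., Novak, E., & Vybíral, J. (2021). Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, *65*, 101544.

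Kainen, P. C., Kůrková, V., & Sanguineti, M. (2009). Complexity of Gaussian-radial-basis networks approximating smooth functions. *Journal of Complexity*, *25*, 63–74.

Karvonen, T., Oates, C. J., & Girolami, M. (2021). Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation*, *90*, 2209–2233.

Krieg, D., & Vybíral, J. (2023). New lower bounds for the integration of periodic functions. arXiv:2302.02639.

Kůrková, V., & Kainen, P. C. (2014). Comparing fixed and variable-width Gaussian networks. *Neural Networks*, *57*, 23–28.

Ma, Y., Wu, Y., & Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Marshall, J., & Anand, N. (2023). Simulation of quantum optics by coherent state decomposition. arXiv:2305.17099.

Mhaskar, H. N. (1995). Versatile Gaussian networks. In *Proceedings of IEEE workshop of nonlinear image processing* (pp. 70–73).

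Park, J., & Sandberg, I. (1991). Universal approximation using radial-basis-function networks. *Neural Computation*, *3*, 246–257.

Reardon-Smith, O. (2026). Exponential lower bounds on ranks in fermionic and bosonic linear optics. arXiv:2610.03699.

Reznick, B. (1992). Sums of even powers of real linear forms. *Memoirs of the American Mathematical Society*, *96*(463).

Schmitt, M. (2002). Descartes' rule of signs for radial basis function neural networks. *Neural Computation*, *14*, 2997–3011.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics*, *368*, 107140.
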